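# The Trade-off Between Stages and Tests in Threshold Group Testing on Inhibitor Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two stages suffice to find $d$ positives among $n$ items with $O(d\log n)$ classical group tests. We show that no fixed number of stages suffices when the tests have thresholds $l<u$ and adversarial outcomes in a gap of size $g=u-l-1\ge1$. We also determine the exponent of $d$ for every fixed number $r\ge2$ of stages. It is
$$\beta_r=\frac{1}{1-\left(g/(g+1)\right)^r}.$$
Our results concern constant thresholds, large $d$, at most $h$ inhibitors, and $n$ sufficiently large in terms of $d$ and $h$. In the $k$-inhibitor model, consider the task of identifying all inhibitors, and the positives up to $2g$ false positives and $2g$ false negatives. The optimal number of tests in $r$ stages is $(h^{u+1}+d^{\beta_r})\log n$, within a factor $O(\log(d+h))$. For randomized algorithms without inhibitors it is $\Theta(d^{\beta_r}\log n/\log d)$. Another $4g+1$ stages reduce $2g$ to the best possible value $g$. Without inhibitors, $(1+o(1))\log\log d/\log(1+1/g)$ stages are necessary and sufficient to reach $O(d\log n)$ tests.

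**Key words:** group testing, inhibitor, lower bound, multistage algorithm, threshold group testing.

## 1. INTRODUCTION

Group testing goes back to Dorfman (1943), who suggested testing pooled blood samples in place of individual ones. Du and Hwang (2006) survey the subject and its uses in molecular biology.

In the classical problem, at most $d$ of $n$ items are positive, and a test tells whether a pool of items contains a positive. An $r$-stage algorithm makes its tests in $r$ parallel batches, each chosen with knowledge of the earlier outcomes. Experiments are slow, so one wants few stages as well as few tests. For classical tests, two stages resolve this conflict. One stage takes $d^2\log n$ tests, up to a factor $O(\log d)$, when $n$ is large (D'yachkov and Rykov, 1982). Two stages attain the information-theoretic order $d\log(n/d)$ (De Bonis et al., 2005).

In the threshold model of Damaschke (2006), a pool is positive if it has at least $u$ positives and negative if it has at most $l$. In between, its outcome is arbitrary. Put $g=u-l-1$, and call a set $P$ *$a$-approximate* if $|P\setminus D|\le a$ and $|D\setminus P|\le a$, where $D$ is the set of positives. Damaschke showed that $a=g$ is the best accuracy that can be guaranteed. His sequential algorithms use $O(d\log n)$ tests when $g=0$. When $g>0$ they use $O(dn^{\epsilon}+d^u)$ tests and allow $g+(u-1)/\epsilon$ misclassifications. Chen and Fu (2009) gave a nonadaptive design with $O(d^{u+1}\log(n/d))$ tests. Cheraghchi (2013) reduced this to $O(d^{g+2}\log d\log(n/d))$ and showed that the exponent $g+2$ is optimal for nonadaptive designs. Bui et al. (2021) studied faster decoding, including a variant that allows $2g$ false negatives. Bounds of order $d\log n$ are known, with small error probability, when the gap outcomes are stochastic (Chan et al., 2013) or there is no gap (Coja-Oghlan et al., 2026).

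Inhibitors, introduced by Farach et al. (1997), are items that suppress positive outcomes. In the $k$-inhibitor model (De Bonis and Vaccaro, 2003), every pool with at least $k$ inhibitors is negative. He et al. (2012) combined this model with thresholds. For at most $h$ inhibitors, Chang et al. (2013) gave a two-stage algorithm that finds all inhibitors and a $g$-approximate set with $O(h^{u+k+1}\log(n/h)+d^{u+1}\log(n/d))$ tests. Their first stage only removes the inhibitors, so the search for the positives is still nonadaptive. This leaves open how much stages can save when there is a gap, and whether two stages are again enough.

We answer these questions for constant thresholds and for $n$ large in terms of $d$ and $h$, the regime in which rates of superimposed codes are studied. Let $g\ge1$, let $d$ be large, and put
$$\gamma=\frac g{g+1},\qquad \beta_r=\frac1{1-\gamma^r}.$$

- For fixed $r\ge2$ and $a\ge2g$, finding all inhibitors and an $a$-approximate set in $r$ stages takes $(h^{u+1}+d^{\beta_r})\log n$ tests, within a factor $O(\log(d+h))$ (Theorem 14). Thus every additional stage lowers the exponent of $d$. For $g=1$ the exponents are $4/3,\,8/7,\,16/15,\dots$, against $3$ for one stage.
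- For randomized algorithms without inhibitors, the same task takes $\Theta(d^{\beta_r}\log n/\log d)$ tests (Theorem 17).
- Accuracy $g$ costs at most $4g+1$ further stages (Theorem 11). In two stages it is attained, together with all inhibitors, by $O((h^{u+1}+d^{g+1/(g+1)})\log n)$ tests (Theorem 8).
- If $h^{u+1}\le d$, the number of stages needed for accuracy $g$ with $O(d\log n)$ tests is $(1+o(1))\log\log d/\log(1+1/g)$ (Theorem 15).

The exponents come from one recurrence. Suppose that $s$ positives are missing from a short list of candidates. Reducing this number to $s'$ in one stage costs about $(s^{g+1}/s'^{\,g})\log n$ tests. For $g=1$ the same recurrence governs finding a maximum by parallel comparisons (Valiant, 1975; Häggkvist and Hell, 1980). We count only tests and stages, and our decoding is by exhaustive search.

Section 2 provides the designs. Sections 3 and 4 give the deterministic algorithms, Section 5 proves the lower bounds, and Section 6 treats randomized algorithms.

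**Notation:** The set of items is $\mathcal N$. An *instance* is a pair $(D,I)$ of disjoint sets of positives and inhibitors, with $u\le|D|\le d$ and $|I|\le h$. A pool $T$ is positive if $|T\cap D|\ge u$ and $|T\cap I|<k$. It is negative if $|T\cap D|\le l$ or $|T\cap I|\ge k$. Otherwise an adversary chooses the outcome. Fewer than $k$ inhibitors never affect an outcome, so we regard them as negative items and assume that $I=\emptyset$ or $|I|\ge k$.

We write $q=g+1=u-l$, and logarithms are binary. The numbers $l,u,k,a$ are constants. Let $M_r(n,d,h;a)$ be the least worst-case number of tests of a deterministic algorithm that outputs $I$ and an $a$-approximate set in at most $r$ stages. A constant number $e$ of erroneous outcomes is handled by repeating each test $2e+1$ times and taking the majority, so we assume there are no errors.

## 2. PRELIMINARIES

An instance is *consistent* if it allows all outcomes seen so far. Its sets $D$ and $I$ are then also called consistent. A pool *separates* two instances if it must be positive for one and negative for the other. A tested pool never separates two consistent instances.

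In all upper bounds we assume
$$\log n\ge(d+h)^{u+k}.\tag{1}$$
By adding dummy items, the bounds extend to all $n$ with $\log n$ replaced by $\log n+(d+h)^{u+k}$.

**Definition 1.** A family of pools is *$(m,w)$-disjunct* if, for all disjoint sets $X,Y$ with $|X|\le w$ and $|Y|\le m$, some pool contains $X$ and avoids $Y$.

For constant $w$, there are such families with $O(m^{w+1}\log n)$ pools (Chen et al., 2008). Conversely, for $m\ge2$ and $n$ sufficiently large in terms of $m$, every such family has
$$\Omega(m^{w+1}\log n/\log m)\tag{2}$$
pools (D'yachkov and Rykov, 1982; Stinson et al., 2000; see also D'yachkov et al., 2013, Theorems 2 and 4).

We use two standard facts repeatedly.

**Lemma 2.** (a) *If a random pool satisfies each of $N\ge2$ conditions with probability at least $\pi$, then there are $O(\pi^{-1}\log N)$ pools such that each condition is satisfied by one of them.*

(b) *Let $\mathcal F$ be a family of sets, let $L$ be a set, and let $1\le s\le m$. Suppose there are no $\lceil m/s\rceil$ pairwise disjoint $s$-sets outside $L$, each contained in a member of $\mathcal F$. Then adding fewer than $m$ items to $L$ makes $|F\setminus L|<s$ for all $F\in\mathcal F$.*

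**Proof.** For (a), draw pools independently and apply the union bound. For (b), add to $L$ a maximal collection of such disjoint $s$-sets. ∎

Suppose each item joins $T$ independently with probability $1/(2m)$. If $X\subseteq W$, $|X|=O(1)$ and $|W|=O(m)$, then
$$\Pr[T\cap W=X]=\Omega(m^{-|X|}).\tag{3}$$

The next design combines the idea of finding a short candidate list (De Bonis et al., 2005) with that of using one pool density for each power of two (Cheraghchi, 2013). Let $m_0$ be the least power of two that is at least $4(u+k)$.

**Lemma 3.** *Let $(l',u',w)$ be $(l,u,0)$ or $(k-1,k,u)$, and put $q'=u'-l'$. Let $m$ be a power of two with $m_0\le m\le d+h$, let $q'\le s\le m$, and put $p=\lceil m/s\rceil$. There is a family of $O(m^{w+1}(m/s)^{q'-1}\log n)$ pools with the following properties for all disjoint sets $U,Z$ with $|U|=w$ and $|Z|\le5m$.*

(i) *For every set $S$ of $m/4$ items outside $U\cup Z$, some pool contains $U$, avoids $Z$, and contains $u'$ items of $S$.*

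(ii) *Let $S_1,\dots,S_p$ be disjoint $s$-sets outside $U\cup Z$, and let $Z_1,\dots,Z_p\subseteq Z$ each have at least $m/2$ items. Then there are an index $j$ and a pool $T\supseteq U$ such that $|T\cap S_j|=q'$ and $T\cap Z$ is an $l'$-subset of $Z_j$.*

**Proof.** Include each item with probability $1/(2m)$.

For (i), take $W=U\cup Z\cup S$. There are $\binom{m/4}{u'}$ suitable values of $T\cap W$, each of size $w+u'$. By (3), the condition holds with probability $\Omega(m^{-w})$.

For (ii), take $W=U\cup Z\cup S_1\cup\dots\cup S_p$. There are at least $p\binom s{q'}\binom{m/2}{l'}$ suitable values of size $w+u'$. So the condition holds with probability $\Omega(m^{-w}(s/m)^{q'-1})$.

There are at most $n^{O(m)}2^{5mp}$ conditions. This is $n^{O(m)}$, because $p\le m\le\log n$. Apply Lemma 2(a). ∎

## 3. TWO-STAGE ALGORITHM

The first stage does not identify the inhibitors. It only confines them to a small set, and this removes $k$ from the exponent of $h$.

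**Lemma 4.** *After one stage of $O((h^{u+1}+1)\log n)$ tests, the union $J$ of all consistent inhibitor sets has at most $2h+u$ items. Then $O(\log n)$ tests in any one later stage identify $I$.*

**Proof.** Test an $(m_0,u+k)$-disjunct family. For each power of two $m$ with $m_0\le m\le h$, also test the family of Lemma 3 with $(l',u',w)=(k-1,k,u)$ and $s=1$. The sizes of these families form a geometric sum of the stated order.

Choose a consistent instance $(D^*,I^*)$ with $|I^*|$ minimum, and a $u$-set $U\subseteq D^*$. A tested pool that contains $U$ and fewer than $k$ items of $I^*$ is positive. It therefore contains fewer than $k$ items of every consistent $I$.

*Case 1: $|I^*|<m_0$.* Suppose a consistent $I$ contains an item $x\notin I^*$. Choose a $k$-set $Y\subseteq I$ containing $x$. Some pool contains $U\cup Y$ and avoids $I^*\setminus Y$, a contradiction. Hence $J=I^*$.

*Case 2: $m\le|I^*|<2m$ for a power of two $m\ge m_0$.* Apply Lemma 3 with $Z=I^*$. By (i), each consistent $I$ has fewer than $m/4$ items outside $U\cup I^*$. Since $|I|\ge m$, we get $|I\cap I^*|\ge3m/4-u\ge m/2$. Suppose that $m$ distinct items $x_j$ outside $U\cup I^*$ belong to consistent sets $I_j$. Then (ii), with $S_j=\{x_j\}$ and $Z_j=I_j\cap I^*$, gives a contradiction. Hence $|J|\le h+u+m\le2h+u$.

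In the later stage, test $(\mathcal N\setminus J)\cup X$ for all $X\subseteq J$ with $|X|\le u+k$. By (1), these are $O(\log n)$ pools. Let $(D,I)$ and $(D',I')$ be consistent before this stage, and let $x\in I\setminus I'$. Choose a $k$-set $Y\subseteq I$ containing $x$ and a $u$-set $U'\subseteq D'$. The pool with $X=Y\cup(U'\cap J)$ is negative for $(D,I)$. It contains $U'$ and meets $I'$ only within $Y\setminus\{x\}$, so it is positive for $(D',I')$. Thus only one inhibitor set remains consistent. ∎

The following structure records what we learn about the positives.

**Definition 5.** An *$s$-profile* consists of sets $Z\subseteq L$ with $|Z|\le5d$, and a partition of $\mathcal N\setminus L$ into $O(d^q\log n)$ *blocks*, such that every consistent instance $(D,I)$ satisfies:

- (P1) $I\subseteq Z$ and $|D\cap Z|\ge|Z|/10+u$;
- (P2) $|D\setminus L|\le s$;
- (P3) each block contains fewer than $u$ items of $D$.

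Following Damaschke (2006), we will add $l$ auxiliary positives to our pools. No item need be known to be positive, so we use a uniformly random $l$-subset $Q$ of $Z$. By (P1), for each consistent $D$ and each set $A_0$ of at most $q$ items,
$$\Pr[Q\subseteq D\setminus A_0]\ge10^{-l}.\tag{4}$$

**Lemma 6.** *Let $q\le s\le d$. One stage of $O((h^{u+1}+d^q/s^g)\log n)$ tests, including the first-stage tests of Lemma 4, yields either a $g$-approximate set or an $s$-profile with $|L|\le7d$.*

**Proof.** Let $h'$ be the least power of two that is at least $\max(h,m_0)$. Add a $(2h',u)$-disjunct family to the tests of Lemma 4. For each power of two $m$ with $h'\le m\le d$, add the family of Lemma 3 with $(l',u',w)=(l,u,0)$ and with $\min(s,m)$ in place of $s$. The total has the stated order. Choose a consistent $D^*$ of minimum size.

*Case 1: $|D^*|<h'$.* We argue as in Chang et al. (2013, Lemma 8). Suppose $(D,I)$ is consistent and $|D\setminus D^*|\ge q$. Choose a $u$-set $X\subseteq D$ with $|X\cap D^*|\le l$. Some pool contains $X$ and avoids $I\cup(D^*\setminus X)$. It separates the two instances, a contradiction. Hence $|D^*\setminus D|\le|D\setminus D^*|\le g$, and $D^*$ is $g$-approximate.

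*Case 2: $m\le|D^*|<2m$ for a power of two $m\ge h'$.* Put $Z=D^*\cup J$, so that $|Z|\le5m$, and consider the family for this $m$.

A pool avoiding $Z$ is negative, because it avoids $D^*$. It contains no inhibitor of any consistent instance, so it has fewer than $u$ items of each consistent $D$. By (i), it follows that $|D\setminus Z|<m/4$. Since $|D|\ge m$, we get $|D\cap Z|\ge3m/4\ge|Z|/10+u$. This proves (P1).

Suppose that the disjoint sets $S_j$ in (ii) lie in consistent sets $D_j$, and put $Z_j=D_j\cap Z$. The pool given by (ii) has at least $u$ items of $D_j$, no inhibitor of that instance, and at most $l$ items of $D^*$. This is impossible. By Lemma 2(b), adding fewer than $m$ items to $Z$ gives a set $L$ satisfying (P2).

By (i) again, fewer than $m/4$ items outside $Z$ belong to no pool avoiding $Z$. Add them to $L$, so that $|L|\le7m\le7d$. Assign each item outside $L$ to the first pool that contains it and avoids $Z$. The items assigned to one pool form a block, and (P3) holds. ∎

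Applying a disjunct family to the $s$ missing positives would cost $s^{q+1}\log n$ tests. The blocks save a factor $s$. To avoid an item it is usually enough to avoid its block, and there are far fewer blocks than items.

**Lemma 7.** *Given an $s$-profile with $|L|=O(d)$ and $1\le s\le d$, one stage finds a $2g$-approximate set with $O(s^q\log n)$ tests, or a $g$-approximate set with $O(d^gs\log n)$ tests.*

**Proof.** In both cases, test all $u$-subsets of $L$. There are $O(d^u)=O(\log n)$ of them. By (P1), any $q$ items of $(D\setminus D')\cap L$ extend to a $u$-subset of $D\cap L$, and this pool separates the two instances. So after the stage all consistent $D,D'$ satisfy
$$|(D\setminus D')\cap L|\le g.\tag{5}$$

Now fix $1\le j\le q$ and a $(q-j)$-set $A_0\subseteq L$. We claim that $O(s^j\log n)$ pools separate all pairs of consistent instances for which $D\setminus D'$ contains $A_0$ and some $j$-set $A_1$ outside $L$.

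Select each block independently with probability $1/(2s)$. Form $T'$ by keeping each item of each selected block independently with probability $1/2$. Put $T=A_0\cup Q\cup T'$, with $Q$ independent of $T'$. Consider the following condition:

- $Q\subseteq D\setminus A_0$ and $A_1\subseteq T'$;
- $T'$ avoids every block that meets $D'$ but not $A_1$;
- $T'$ avoids the items of $D'$ in the blocks that meet $A_1$.

If it holds, then $T$ has at least $u$ items of $D$ and none of $I$, while $T\cap D'\subseteq Q$. So $T$ separates the pair.

The second requirement involves at most $s$ blocks by (P2), and the third involves at most $j(u-1)$ items by (P3). By (4), the condition therefore has probability at least
$$10^{-l}\cdot(2s)^{-j}\cdot\tfrac12\cdot2^{-ju}=\Omega(s^{-j}).$$
The condition is specified by $D\cap Z$, at most $s$ blocks, and $O(1)$ items. By (1), $d\le\sqrt{\log n}$, so the logarithm of the number of conditions is $O(d+d\log\log n+\log n)=O(\log n)$. Lemma 2(a) proves the claim.

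Testing the pools for $j=q$ gives $|(D\setminus D')\setminus L|\le g$ for all consistent $D,D'$. Together with (5), this makes every consistent set $2g$-approximate. Testing the pools for all $j$ and all $A_0$ gives $|D\setminus D'|\le g$, and takes $O(\sum_{j=1}^qd^{q-j}s^j\log n)=O(d^gs\log n)$ tests. ∎

**Theorem 8.** *For every $g\ge0$, under (1),*
$$M_2(n,d,h;g)=O\big((h^{u+1}+d^{\,g+1/(g+1)})\log n\big).$$

**Proof.** Apply Lemmas 4, 6 and 7 with $s=\max(q,\lceil d^{1/q}\rceil)$. Both $d^q/s^g$ and $d^gs$ are $O(d^{g+1/q})$. ∎

## 4. MULTISTAGE ALGORITHMS

From now on $g\ge1$. Each intermediate stage reduces the number of positives missing from $L$.

**Lemma 9.** *Let $q\le s'\le s\le d$. One stage of $O((s^q/s'^{\,g})\log n)$ tests turns an $s$-profile into an $s'$-profile, adding at most $2s$ items to $L$.*

**Proof.** Let $T=Q\cup T'$, where each item outside $L$ joins $T'$ independently with probability $1/(2s)$. Put $p=\lceil s/s'\rceil$.

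Consider a set $R$ of at most $s$ items outside $L$, disjoint $s'$-sets $S_1,\dots,S_p$ outside $L\cup R$, and sets $Z_j=D_j\cap Z$ with each $D_j$ consistent. We require that, for some $j$, the set $Q$ lies in $Z_j$ and $T'\cap(R\cup S_1\cup\dots\cup S_p)$ is a $q$-subset of $S_j$.

These $p$ events are disjoint. By (3) and (4), their total probability is $\Omega(p(s'/s)^q)=\Omega((s'/s)^g)$. There are at most $n^{O(s)}2^{5dp}=n^{O(s)}$ conditions. Lemma 2(a) gives a family of the stated size, which we test.

Afterwards choose any consistent $D^*$ and put $R=D^*\setminus L$. Suppose there are disjoint $s'$-sets $S_1,\dots,S_p$ outside $L\cup R$, with $S_j\subseteq D_j$ for consistent instances $(D_j,I_j)$. Then for some $j$, a tested pool has at least $u$ items of $D_j$, none of $I_j$, and at most $l$ of $D^*$. This is a contradiction. Apply Lemma 2(b) to $L\cup R$ with parameters $(s',s)$, and delete the newly listed items from their blocks. Properties (P1) and (P3) are preserved. ∎

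Let $d=s_0\ge s_1\ge\dots\ge s_{r-1}\ge q$ be integers, where $r\ge2$.

**Algorithm 1: MULTISTAGE**

1. Apply Lemma 6 with $s=s_1$. If it gives a $g$-approximate set, identify $I$ in a second stage and stop.
2. In stage $i=2,\dots,r-1$, apply Lemma 9 with $(s,s')=(s_{i-1},s_i)$.
3. In stage $r$, find $I$ by Lemma 4 and a $2g$-approximate set by Lemma 7.

If $\sum_is_i=O(d)$, then $|L|=O(d)$ throughout, and the number of tests is
$$O\Big(\Big(h^{u+1}+\sum_{i=1}^{r-1}\frac{s_{i-1}^q}{s_i^g}+s_{r-1}^q\Big)\log n\Big).\tag{6}$$

Next we improve the accuracy. Suppose that the inhibitors have been identified and discarded, and that a known set $P_0$ is $a$-approximate for every consistent $D$.

**Algorithm 2: REFINE**

1. Put $L=P_0$. Obtain $K$ by deleting $a+u$ items from $P_0$, or all items if there are fewer.
2. In one stage, test all $u$-subsets of $L$ and an $(|L\setminus K|+a,\,u)$-disjunct family on $\mathcal N\setminus K$.
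3. If some $P$ with $K\subseteq P\subseteq L$ is $g$-approximate for every consistent set, return $P$.
4. Otherwise choose, for each such $P$, a consistent $D_P$ for which $P$ is not $g$-approximate. Replace $K$ by $K\cap\bigcap_PD_P$ and $L$ by $L\cup\bigcup_PD_P$, and go to Line 2.

**Lemma 10.** *Algorithm 2 returns a $g$-approximate set after at most $2a+1$ stages and $O(\log n)$ tests.*

**Proof.** We always have $K\subseteq P_0\subseteq L$. By Line 1, every consistent $D$ satisfies $u\le|D\setminus K|\le|L\setminus K|+a$, and also $|D\cap L|\ge u$ if $K\ne\emptyset$. After Line 2, all consistent $D,D'$ satisfy
$$|(D\setminus D')\setminus K|\le g\quad\text{and}\quad|(D\setminus D')\cap L|\le g.\tag{7}$$
Indeed, any $q$ items of $(D\setminus D')\setminus K$ extend to a $u$-set $X\subseteq D\setminus K$. Some pool contains $X$ and avoids $D'\setminus X$, and it separates the pair. The second inequality follows from the first if $K=\emptyset$, and otherwise follows as in (5).

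Suppose Line 4 is reached. Let $D$ be the true set, and consider $P=K\cup(D\cap L)$.

*Case 1: $|D_P\setminus P|>g$.* The set $D_P\setminus P$ avoids $K$, so by (7) it contains an item of $D$. This item lies in $D\setminus L$, and Line 4 adds it to $L$.

*Case 2: $|P\setminus D_P|>g$.* The set $P\setminus D_P$ lies in $L$, so by (7) it contains an item outside $D$. This item lies in $K\setminus D$, and Line 4 removes it from $K$.

In both cases $|D\setminus L|+|K\setminus D|$ decreases. It starts at no more than $2a$, so there are at most $2a+1$ stages. Each execution of Line 4 increases $|L\setminus K|$ by at most $2a\cdot2^{|L\setminus K|}$. Hence $|L\setminus K|$ stays bounded by a constant, and each stage has $O(d^u+\log n)=O(\log n)$ tests. ∎

To balance the stages, define $\sigma_i=d^{\beta_r(1-\gamma^{r-i})}$ for $0\le i\le r$. Since $q\gamma=g$, this decreasing sequence satisfies
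$$\sigma_0=d,\qquad\sigma_r=1,\qquad\sigma_{i-1}^q/\sigma_i^g=d^{\beta_r}.\tag{8}$$

**Theorem 11.** *Let $g\ge1$ and assume (1).*

(a) *For fixed $r\ge2$, both $M_r(n,d,h;2g)$ and $M_{r+4g+1}(n,d,h;g)$ are $O((h^{u+1}+d^{\beta_r})\log n)$.*

(b) *All inhibitors and a $g$-approximate set can be found with $O((h^{u+1}+d)\log n)$ tests in $\log\log d/\log(1+1/g)+O(1)$ stages.*

**Proof.** For (a), take $s_i=\max(q,\lceil\sigma_i\rceil)$, so that $\sigma_i\le s_i\le2q\sigma_i$. Apply (6), (8) and Lemma 10.

For (b), we may assume that $d$ is large. Put $\rho_i=d\cdot2^{1-i-\gamma^{-i}}$. Then $\rho_0=d$, $\rho_i\le d\,2^{-i}$, and $\rho_{i-1}^q/\rho_i^g=d\,2^{q+1-i}$. Let $r$ be the least index with $\rho_r\le1$. Then $2\le r\le\lceil\log\log d/\log(1/\gamma)\rceil$. Take $s_i=\max(q,\lceil\rho_i\rceil)$ for $i<r$. The bound (6) becomes $O((h^{u+1}+d\sum_i2^{-i})\log n)$. Finish with Lemma 10. ∎

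## 5. LOWER BOUNDS

Our adversary arranges the positives in a random nested sequence. In stage $i$ it conceals the $i$th set, except in pools where the upper threshold forces a positive outcome. We show that these forced outcomes reveal little about the innermost set.

**Lemma 12.** *Let $g\ge1$. There are constants $c>0$ and $d_0$, depending only on $u$ and $a$, such that the following holds for all $r\ge1$, $d\ge d_0$ and $n\ge2d$. Suppose an $r$-stage algorithm, possibly randomized, makes at most $t$ tests. Suppose it finds an $a$-approximate set with probability at least $1/2$ on every instance without inhibitors, against every adversary. Then*
$$t\ge c\,d^{\beta_r}\log n/\log d.$$

**Proof.** Put $b=a+1$ and $s_i=\max(b,\lceil\sigma_i\rceil)$. Then $s_0=d$, $s_r=b$, and $\sigma_i\le s_i\le2b\sigma_i$. Choose uniformly at random a chain
$$D=S_0\supseteq S_1\supseteq\dots\supseteq S_r,\qquad|S_i|=s_i.$$
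In stage $i$, declare a pool $T$ positive exactly when
$$|T\cap D|\ge u\quad\text{or}\quad|T\cap(D\setminus S_i)|>l.\tag{9}$$
These outcomes are legal. (If a repeated pool is required to repeat its outcome, we may assume that no pool is tested twice.) By averaging, fix the random choices of the algorithm so that it succeeds with probability at least $1/2$ over the chain.

Let $W=(S_0\setminus S_r,\dots,S_{r-1}\setminus S_r)$. Define the *predicted* outcome of a pool by replacing $|T\cap D|\ge u$ in (9) with $|T\cap(D\setminus S_r)|\ge u$. The prediction depends only on $W$, $T$ and $i$. Call a test a *surprise* if its outcome differs from the prediction.

A surprise in stage $i$ satisfies $|T\cap D|\ge u$, $|T\cap(D\setminus S_r)|<u$, and $|T\cap(D\setminus S_i)|\le l$. Consequently
$$|T\cap D|<u+b,\qquad T\cap S_r\ne\emptyset,\qquad|T\cap S_i|\ge g+1.\tag{10}$$

Condition on $S_0,\dots,S_{i-1}$. This fixes all earlier outcomes and hence the pools of stage $i$. The pair $S_i\supseteq S_r$ is still a uniformly random nested pair inside $S_{i-1}$. Let $T$ be a pool of this stage with $|T\cap D|<u+b$. By (10), a surprise requires an item $x\in T\cap S_{i-1}$ to lie in $S_r$, and $g$ other items of $T\cap S_{i-1}$ to lie in $S_i$. There are at most $(u+b)^q$ choices of these items. By (8), the conditional probability of a surprise is at most
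$$(u+b)^q\,\frac b{s_{i-1}}\Big(\frac{s_i}{s_{i-1}}\Big)^g\le(u+b)^q\,b\,(2b)^g\,d^{-\beta_r}=:\varepsilon.$$
Hence the expected total number of surprises is at most $\varepsilon t$.

Let $\xi\in\{0,1\}^t$ mark the surprises in the order of testing, padded with zeros. Write $\mathbf H$ for entropy and $H_2$ for the binary entropy function. Since $1\le\beta_r\le q$, we have $\varepsilon\le1/2$ when $d_0$ is large. Subadditivity of entropy and concavity of $H_2$ give
$$\mathbf H(\xi)\le tH_2(\varepsilon)=O(t\,d^{-\beta_r}\log d).\tag{11}$$

From $W$ and $\xi$ we can simulate the algorithm stage by stage and obtain its output $P$. If the algorithm succeeds, then $P$ meets $S_r$, because $b>a$. Moreover, the known set $P\setminus(D\setminus S_r)$ then has at most $a+b$ items. So on success there are at most $(a+b)n^{b-1}$ possibilities for $S_r$, and on failure there are at most $n^b$. Conditioning on the indicator of success gives
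$$\mathbf H(S_r\mid W,\xi)\le(b-\tfrac12)\log n+O(1).$$
Given $W$ alone, $S_r$ is a uniform $b$-subset of $n-d+b\ge n/2$ items. Thus $\mathbf H(S_r\mid W)\ge b\log n-O(1)$. It follows that $\mathbf H(\xi)\ge\frac12\log n-O(1)$, and (11) gives the result. None of the constants depends on $r$. ∎

For the inhibitors we adapt the all-negative adversary of De Bonis and Vaccaro (1998, 2003).

**Lemma 13.** *Let $h\ge2k+1$, and let $n$ be sufficiently large in terms of $h$. Every deterministic algorithm that identifies $I$, in any number of stages, needs $\Omega(h^{u+1}\log n/\log h)$ tests.*

**Proof.** Present the tests one at a time. Answer negatively until the algorithm stops or no instance is consistent. The number of pools answered is at most the algorithm's worst-case number of tests.

At the end, no instance with $k\le|I|<h$ is consistent. Otherwise the algorithm would have stopped, although making one more item an inhibitor gives a second consistent instance.

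Put $m=\lfloor(h-1)/k\rfloor\ge2$. A *cover* of a $u$-set $U$ is an $m$-set disjoint from $U$ that meets every answered pool containing $U$. No $U$ has $k$ disjoint covers, since their union $I$ would make $(U,I)$ consistent. Let $F(U)$ be the union of a maximal collection of disjoint covers of $U$. Then $|F(U)|<h$, and every cover of $U$ meets $F(U)$.

Choose a random set $\mathcal N'$ of $\nu=\lfloor(n/2h)^{1/(u+1)}\rfloor$ items. The expected number of pairs $(U,x)$ with $x\in F(U)$ and $U\cup\{x\}\subseteq\mathcal N'$ is at most $n^uh(\nu/n)^{u+1}<1$. Fix $\mathcal N'$ with no such pair. No $u$-subset of $\mathcal N'$ has a cover inside $\mathcal N'$, so the pools restricted to $\mathcal N'$ are $(m,u)$-disjunct. Since $\log\nu=\Omega(\log n)$, the bound follows from (2). ∎

**Theorem 14.** *Fix $g\ge1$, $r\ge2$ and $a\ge2g$. For all sufficiently large $d$, all $h\ge0$, and all $n$ sufficiently large in terms of $d$ and $h$,*
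$$c\left(\frac{h^{u+1}}{\log(h+2)}+\frac{d^{\beta_r}}{\log d}\right)\log n\ \le\ M_r(n,d,h;a)\ \le\ C\left(h^{u+1}+d^{\beta_r}\right)\log n,$$
*where $c,C>0$ depend only on $l,u,k,a,r$. The lower bound also holds for $g\le a<2g$.*

**Proof.** Combine Theorem 11(a) with Lemmas 12 and 13. If $h\le2k$, the term involving $h$ is absorbed by the term involving $d$. ∎

**Theorem 15.** *Let $g\ge1$, and let $C$ be a sufficiently large constant. Assume (1) and $h^{u+1}\le d$. As $d\to\infty$, the least $r$ with $M_r(n,d,h;g)\le Cd\log n$ is*
$$(1+o(1))\frac{\log\log d}{\log(1+1/g)}.$$

**Proof.** Theorem 11(b) gives the upper bound. Conversely, Lemma 12 forces $d^{\beta_r-1}=O(\log d)$. Since $\beta_r-1\ge\gamma^r$, we get $\gamma^{-r}=\Omega(\log d/\log\log d)$. Take logarithms. ∎

## 6. RANDOMIZED ALGORITHM

We now show that Lemma 12 is tight up to a constant factor for fixed $r\ge2$, $a\ge2g$ and large $n$. In this section $h=0$. The set $D$ is fixed before the random choices are made, but the outcomes in the gap may depend on these choices.

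Fix a set $L$. For $A\subseteq D\setminus L$, call a pool $T$ *$A$-critical* if $|T\cap D|=u$, $|T\cap A|\ge q$, and $T\cap L\subseteq D$.

**Lemma 16.** *Let $q\le s\le m\le2d$ and $|D\setminus L|\le m$. Consider a random pool in which the items outside $L$ appear with probability $1/(2m)$, independently of each other and of the part inside $L$. Suppose it is $A$-critical with probability $\Omega((|A|/m)^q)$ for every $A\subseteq D\setminus L$ with $|A|\ge s$. Draw*
$$t=\left\lceil\frac{C\,m^q\log n}{s^g\log(2m/s)}\right\rceil$$
*independent pools, where $C$ is a sufficiently large constant. With probability $1-o(1)$ as $d\to\infty$, they separate $D$ from every $D'$ that satisfies $|D'\setminus L|\le|D\setminus L|$ and $|D\setminus(D'\cup L)|\ge s$.*

**Proof.** For such a $D'$, put $A=D\setminus(D'\cup L)$, $R=D'\setminus(D\cup L)$ and $j=|A|$. Then $s\le j\le m$ and $|R|\le j$. An $A$-critical pool that avoids $R$ has at most $l$ items of $D'$, so it separates the two sets. It suffices to find such a pool for every pair $(A,R)$.

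Put $\nu_j=4j\log n/\log(2m/j)$. We have
$$\log(2m/s)=\log(2m/j)+\log(j/s)\le2(j/s)^g\log(2m/j).$$
So for large $C$, the expected number of $A$-critical pools is at least $2\nu_j$. By the Chernoff bound, there are fewer than $\nu_j$ of them with probability at most $\exp(-\nu_j/4)$. The sum of these probabilities over all $A$ is at most
$$\sum_{j\ge1}d^j\exp\!\big(-j\log n/\log(4d)\big),$$
which is $o(1)$ by (1).

Criticality depends only on the intersection of a pool with $D\cup L$. Condition on these intersections, and suppose that each $j$-set $A$ has at least $\nu_j$ critical pools. Each pool meets $R$ independently with probability at most $j/(2m)$. So all $A$-critical pools meet $R$ with probability at most $(j/2m)^{\nu_j}=n^{-4j}$. For each $j$ there are at most $n^{3j}$ pairs $(A,R)$, and the union bound completes the proof. ∎

**Theorem 17.** *Fix $g\ge1$, $r\ge2$ and $a\ge2g$. Let $h=0$, let $d$ be sufficiently large, and assume (1). The least worst-case number of tests of a randomized $r$-stage algorithm that finds an $a$-approximate set with probability at least $1/2$ is*
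$$\Theta\big(d^{\beta_r}\log n/\log d\big).$$

**Proof.** The lower bound is Lemma 12. For the upper bound, put $s_i=\max(q,\lceil\sigma_i\rceil)$ for $0\le i\le r$, so that $s_r=q$.

In stage 1, apply Lemma 6 with $s=d$, using $O(d\log n)$ tests. This either solves the problem or gives a set $Z$ satisfying (P1). In the same stage, draw the pools of Lemma 16 with $L=\emptyset$ and $s=s_1$, for each power of two $m$ with $s_1\le m<2d$.

Suppose $|D|\ge s_1$, and consider the $m$ with $m/2<|D|\le m$. For $A\subseteq D$ with $|A|\ge s_1$, there are $\Omega(|A|^qm^l)$ subsets of $D$ of size $u$ with at least $q$ items in $A$. By (3), the hypothesis of Lemma 16 holds. Choose a smallest consistent $D'$ and put $L=Z\cup D'$. With probability $1-o(1)$ we have $|D\setminus L|<s_1$. This is also true, trivially, if $|D|<s_1$.

In stage $i=2,\dots,r$, apply Lemma 16 with $m=s_{i-1}$ and $s=s_i$, taking the random set $Q$ as the part of the pool inside $L$. The hypothesis follows from (3) and (4). Choose a consistent $D'$ that minimizes $|D'\setminus L|$. With probability $1-o(1)$,
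$$|D'\setminus(D\cup L)|\le|D\setminus(D'\cup L)|<s_i.\tag{12}$$
If $i<r$, add $D'$ to $L$. In stage $r$, also test all $u$-subsets of $L$, and output $D'$. By (5) and (12), this set is $2g$-approximate.

The sizes of the random families in stage 1 grow geometrically with $m$. Apart from the $O(d\log n)$ deterministic tests, stage $i$ therefore uses
$$O\!\left(\frac{s_{i-1}^q\log n}{s_i^g\log(2s_{i-1}/s_i)}\right)$$
tests. For fixed $r$ we have $\log(2s_{i-1}/s_i)=\Omega(\log d)$. The bound follows from (8) and $\beta_r>1$. ∎

## 7. CONCLUSION

For constant thresholds, large $n$ and any constant accuracy $a\ge2g$, we have determined the exponents of $d$ and $h$ for every fixed number $r\ge2$ of stages. The exponent of $h$ reaches its final value $u+1$ in two stages, whatever $k$ is. When $g\ge1$, the exponent of $d$ decreases with every further stage.

Three questions remain. A logarithmic factor separates our deterministic bounds, as it does for disjunct matrices. For accuracy exactly $g$, we have only placed the exponent of $d$ between $\beta_r$ and $\beta_{r-4g-1}$ when $r\ge4g+3$, and between $\beta_r$ and $g+1/(g+1)$ for all $r\ge2$. Finally, we do not know whether our numbers of tests can be attained with polynomial-time decoding.
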